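# An Almost-Linear-Time Capacity Scaling Algorithm for Convex Cost Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Capacity scaling solves the integer convex cost flow problem in a number of steps that does not depend on the values of the cost functions. For a network with $n$ nodes, $m$ arcs and integer capacities at most $U$, its classical implementations take $O(m(m+n\log n)\log U)$ time. The recent almost-linear-time flow algorithms are much faster, but need the costs to lie in a bounded numerical range. In this paper, we obtain both advantages at once. We describe a randomized algorithm that, for arbitrary real-valued convex arc costs given by an evaluation oracle, finds an optimal integer flow with high probability. It uses an expected number $m^{1+o(1)}\log U$ of arithmetic operations, comparisons and function evaluations. The algorithm holds a feasible integer flow between phases, and the cost of this flow never increases. For continuous convex costs, it also finds a flow within $\alpha\le 1$ of a real-valued optimal flow on every arc, in $m^{1+o(1)}\log(U/\alpha)$ expected operations.

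## 1. INTRODUCTION

In the convex cost flow problem, each arc has a convex cost function, and we seek a feasible integer flow of least total cost. Minoux [1986] solved this problem in polynomial time by capacity scaling, and Hochbaum and Shanthikumar [1990] placed the method in a general theory of proximity. Sokkalingam, Ahuja and Orlin [1996] gave a primal version, which cancels negative cycles of large residual capacity. The shortest path implementations of these ideas solve $O(m)$ shortest path problems per scaling phase, so a phase takes quadratic time.

The strength of capacity scaling is that it needs nothing from the costs except convexity. The slopes may be irrational, may nearly cancel around cycles, or may grow exponentially, as they do when the objective expresses lexicographic fairness. By contrast, the bounds of Karzanov and McCormick [1997] and Chen et al. [2022] for convex costs depend on the numerical range of the costs. Figure 1 lists the closest results. To our knowledge, no published algorithm improves on the first two rows by a polynomial factor for general convex costs.

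| No. | Arc costs | Reference | Running time |
|---|---|---|---|
| 1 | Any convex | Minoux [1986]; see Ahuja, Magnanti and Orlin [1993] | $O(m(m+n\log n)\log U)$ |
| 2 | Any convex (primal algorithm) | Sokkalingam, Ahuja and Orlin [1996] | $O(m(m+n\log n)\log(nU))$ |
| 3 | Piecewise linear, $P$ pieces in all | Pinto and Shamir [1994] | $O(P\log P\,(m+n\log P))$ |
| 4 | Quadratic (real-valued optimum) | Végh [2016] | $O(m^4\log m)$ |
| 5 | Linear, integers of magnitude at most $C$ | Chen et al. [2022] | $m^{1+o(1)}\log U\log C$ |
| 6 | Any convex (randomized) | This paper | $m^{1+o(1)}\log U$ |

**Figure 1. Running times of algorithms for flows with convex costs.**

This paper makes two contributions.

1. We show that a capacity scaling phase can be carried out, with high probability, in $m^{1+o(1)}$ operations for arbitrary convex costs. This is within a factor $m^{o(1)}$ of the time needed to read the network. Linear costs with real coefficients are a special case.
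2. We show how to follow a central path through an unbounded range of cost scales with almost-linear total work.

Within a phase, we multiply the costs by a parameter $\lambda$ and let $\lambda$ grow. The almost-linear algorithms cited above revisit the whole network whenever the relevant cost scale changes by a constant factor, and with real costs there can be $\Omega(m)$ relevant scales. We instead change node potentials along with $\lambda$, so that only a short list of arcs notices the increase. The work done on these lists is paid for by a single potential function, whose range is $O(m\log m)$.

Several ingredients come from earlier work. Descent along the cuts of a dynamic tree sparsifier is due to van den Brand et al. [2024]. The smoothing of an arc cost is the one underlying the entropic barrier of Bubeck and Eldan [2015]. Fixing arcs follows Tardos [1985], and passing over uneventful scales is in the spirit of Vavasis and Ye [1996]. Lemma 6 uses the passage from low stretch to low congestion of Räcke [2008]. Wice [2026] also refreshes stored arc data by sampling the arcs of a cut.

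Section 2 collects preliminaries. Sections 3 to 6 describe a phase, Section 7 analyzes it, and Section 8 assembles the scaling algorithm.

## 2. PRELIMINARIES

### Problem Statement

Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs. Each node $i$ has an integer supply $b(i)$. Each arc $e$ has an integer capacity $u_e\le U$, where $U\ge2$, and a real-valued convex cost function $C_e$ on $[0,u_e]$. The problem is to

$$\text{minimize } \sum_{e\in A} C_e(x_e) \tag{1}$$

over the integer vectors $x$ with $0\le x_e\le u_e$ whose net outflow at each node $i$ is $b(i)$.

### Assumptions

**Assumption 1.** *The problem is feasible, no node is isolated, and $m$ exceeds a suitable constant.*

For bounded $m$, the classical algorithms already take $O(\log U)$ time.

**Assumption 2.** *An arithmetic operation or comparison on real numbers, an evaluation of some $C_e$, and the drawing of a random bit each take unit time.*

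All running times refer to this model. We make no claim about the bit lengths of intermediate numbers.

### Tensions

For node potentials $\pi$ and an arc $e=(i,j)$, let $(\nabla\pi)_e=\pi(j)-\pi(i)$. A vector $\nabla\pi$ is called a *tension*. Tensions are orthogonal to circulations. For an arc vector $a$ and a cycle $Z$, we write $a(Z)$ for the sum of $a$ around $Z$, with backward arcs counted negatively. Adding a tension to $a$ does not change $a(Z)$. The set of arcs with exactly one end in a node set $S$ is denoted by $\partial S$.

### The Bounded Problem

Each scaling phase will solve the following *bounded problem*. Every arc has an interval $X_e\subseteq[-2m,2m]$ that has integer ends and contains $0$. It also has a convex function $f_e$ on $X_e$ that is linear between consecutive integers. We seek an integer circulation $x$ with $x_e\in X_e$ that minimizes $\sum_e f_e(x_e)$.

For the analysis, fix an optimal solution $x^*$. By the optimality conditions for minimum cost flows, there is a tension $\sigma^*$ such that

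$$F_e(x):=f_e(x)-f_e(x^*_e)-\sigma^*_e(x-x^*_e)\ge0\quad\text{for all }x\in X_e. \tag{2}$$

### Known Results

We use four published results. Let $\gamma=m^{o(1)}$ be an integer, at least $\ln m$, that bounds their overhead factors on graphs of size $O(m\log m)$ with numerical data between $m^{-O(1)}$ and $m^{O(1)}$.

**Fact 1** (Chen et al. [2022]; in this form, Wice [2026]). *A linear minimum cost flow problem with $k$ arcs and integer data of magnitude $m^{O(1)}$ can be solved, with optimal node potentials, in expected time $\gamma k$.*

**Fact 2** (van den Brand et al. [2024]). *Consider an undirected graph with polynomially bounded positive weights that undergoes insertions and deletions of edges. One can maintain deterministically, in amortized time $\gamma$, a tree $T$ with edge capacities on a superset of its nodes with the following property. For any two disjoint node sets of the graph, the minimum cut separating them in $T$ is between $1$ and $\gamma$ times the minimum cut separating them in the graph.*

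**Fact 3** (van den Brand et al. [2023]). *For a connected multigraph with polynomially bounded integer lengths that undergoes insertions and deletions of edges, one can maintain deterministically, in amortized time $\gamma$, a spanning tree of average stretch at most $\gamma$.* The stretch of an edge is the tree distance between its ends divided by its length.

**Fact 4** (Holm, de Lichtenberg and Thorup [2001]; Alstrup et al. [2005]). *Connectivity and a maximum spanning forest can be maintained deterministically under insertions and deletions in polylogarithmic amortized time. Top trees support additions, sums and extrema over the paths and subtrees of a dynamic forest in logarithmic time.*

We rebuild a structure when its number of updates reaches the size of its graph, so these bounds apply to any number of updates.

When Fact 2 is applied to arcs with weights $w$, we say that an arc *crosses* a tree edge $t$ if $t$ lies on the tree path between its ends. The arcs crossing $t$ have total weight at most $\mathrm{cap}(t)$. We omit the tree edges whose capacity is below the least permitted weight, since no arc crosses them. We also truncate capacities at the largest possible total weight. Thus $T$ is a forest with polynomially bounded capacities, and both ends of any arc lie in one tree.

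For potentials $\pi$ on $T$, let $\|\pi\|_T$ be the sum over tree edges $t$ of $\mathrm{cap}(t)$ times the absolute jump of $\pi$ across $t$.

**Property 1.** *Every $\pi$ on $T$ satisfies $\sum_e w_e|(\nabla\pi)_e|\le\|\pi\|_T$. Every $\pi$ on $N$ has an extension to $T$ with $\|\pi\|_T\le\gamma\sum_e w_e|(\nabla\pi)_e|$.*

The first claim is the triangle inequality along tree paths. For the second, write $\pi$ as a constant plus a positive combination of the indicators of its level sets, and extend each indicator by a minimum cut in $T$.

### Parameters

Let $K=\lceil\exp\sqrt{\ln m\ln\gamma}\,\rceil$, $h=\lfloor\log_K m\rfloor$, and $M_i=\lfloor m/K^i\rfloor$. Then $M_{h+1}=0$ and $M_i<K(M_{i+1}+1)$. Both $K$ and $\gamma^{h+1}$ are $m^{o(1)}$. Set

$$\Gamma=(5\gamma)^{h+1},\qquad \kappa=\frac1{\gamma\Gamma},\qquad \eta=\Big(\frac{\kappa}{2\gamma}\Big)^2,\qquad \beta=\frac{\eta}{4h+8},\qquad \varepsilon=m^{-10}.$$

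The numbers $\Gamma$, $1/\kappa$, $1/\eta$ and $1/\beta$ are all $m^{o(1)}$.

A run of the algorithm for the bounded problem is abandoned after $m^2$ operations at the latest. We may therefore assume that it contains at most $m^2$ events of any kind.

## 3. SMOOTHING THE ARC COSTS

In this section, we describe the information kept for one arc. Each arc is either *frozen* at an integer flow $\bar x_e$, or *live*. Arcs with $X_e=\{0\}$ are frozen from the start. The state of the algorithm consists of a multiplier $\lambda>0$ and a *price* $\tau_e$ for each live arc. Define

$$H_e(x)=\lambda f_e(x)-\tau_ex-\min_{z\in X_e}\{\lambda f_e(z)-\tau_ez\},\qquad I_e(v)=\{x\in X_e:H_e(x)\le v\}.$$

Let $\mathbb E$ denote expectation under the density on $X_e$ proportional to $\exp(-H_e)$. Put

$$\xi_e=\mathbb E\,x,\qquad d_e=\mathbb E\,F_e(x)\ge0,\qquad \phi_e=H_e(x_e^*)+\ln\int_{X_e}\exp(-H_e(x))\,dx.$$

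The quantities $d_e$ and $\phi_e$ occur only in the analysis. We can rewrite $\phi_e$ as $\ln\int\exp[\tau_e(x-x_e^*)-\lambda(f_e(x)-f_e(x_e^*))]\,dx$. Hence

$$\frac{\partial\phi_e}{\partial\tau_e}=\xi_e-x^*_e,\qquad \frac{\partial\phi_e}{\partial\lambda}=-d_e-\sigma_e^*(\xi_e-x^*_e). \tag{3}$$

The procedure *refresh* in Figure 2 computes a *record* for a live arc. It does not change $\tau_e$ or $\lambda$. In it, $s=\lceil2\ln(1/\eta)\rceil$.

```
procedure refresh(e);
begin
    w_e := length of I_e(1);
    if w_e < 1/m^2 then freeze e at an integer minimizer x̄_e of H_e
    else
    begin
        μ_e := midpoint of I_e(1);
        c_e := slope of a linear piece of f_e that contains μ_e;
        define g_e(x) = f_e(x) - f_e(μ_e) - c_e (x - μ_e);
        x̄_e := a number within η w_e of ξ_e;
        J_e := I_e(s), shortened by η w_e at each end;
        deadline_e := λ + η / max{g_e(x) : x in J_e};   {∞ if the maximum is 0}
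        y°_e := τ_e - λ c_e;
    end;
end;
```
**Figure 2. The procedure refresh.**

The ends of $I_e(v)$ are found by binary search and linear interpolation. The mean $\xi_e$ is a ratio of two integrals over $v$ of expressions in these ends, so a Riemann sum with $(1/\eta)^{O(1)}$ terms gives $\bar x_e$. A refresh therefore takes $m^{o(1)}$ time.

**Offset.** The *offset* of a live arc is $y_e=\tau_e-\lambda c_e$.

**Valid Record.** A record is *valid* if $w_e|y_e-y_e^\circ|\le\eta$ and $\lambda$ has not passed its deadline.

**Inspection.** To *inspect* a live arc is to compute $y_e$, and to refresh the arc if $w_e|y_e-y_e^\circ|>\eta/2$.

**Lemma 1.** *A valid record has the following properties, with absolute implied constants.*

(a) $|\xi_e-\bar x_e|\le\sqrt\eta\,w_e$ *and* $|y_e|\le3/w_e$.

(b) $\phi_e\ge H_e(x_e^*)+\ln w_e-O(1)$.

(c) $w_e|c_e-\sigma_e^*|=O(d_e)$.

(d) *If the record is kept, and stays valid, until a finite deadline, then $\int d_e\,d\lambda=\Omega(\eta^4)$ over its lifetime.*

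**Proof.** Drop the subscript $e$. Let $H^\circ$, $I^\circ$ and $\lambda^\circ$ refer to the moment of the refresh, and put $u=(x-\mu)/w$. We have $0\le H^\circ\le1$ for $|u|\le1/2$. Convexity then gives $H^\circ\ge|u|-1/2$ on all of $X$. The current density is proportional to $\exp(-H^\circ)R$, where

$$R(x)=\exp\big[(y-y^\circ)(x-\mu)-(\lambda-\lambda^\circ)g(x)\big].$$

Since $g\ge0$, validity gives $R\le\exp(\eta|u|)$ everywhere. We divide $X$ into three parts.

- On $J$ we have $|u|\le s+1$, and so $|\ln R|\le\eta(s+2)$.
- The set $I^\circ(s)\setminus J$ has length $2\eta w$, and $|u|\le s+1$ on it.
- Outside $I^\circ(s)$ we have $\exp(-H^\circ)\le\exp(-s/2-H^\circ/2)\le\eta\exp(1/4-|u|/2)$.

Adding the three contributions gives

$$\int(1+|u|)\exp(-H^\circ)\,|R-1|\,dx=O(\eta s w).$$

The old normalizing integral is $\Theta(w)$. It follows that the new one is also $\Theta(w)$, that $\mathbb E|x-\mu|=O(w)$, and that the mean has moved by $O(\eta sw)$. This proves the first claim of (a). The number $-y^\circ$ is a subgradient of $H^\circ$ at $\mu$, so $|y^\circ|\le2/w$, and the second claim follows. Part (b) holds because $\exp(-H^\circ)R$ has integral $\Omega(w)$ and maximum $O(1)$.

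For (c), note that the current density is $\Omega(1/w)$ for $|u|\le1/4$. Also, $F(x)\ge\max\{0,(c-\sigma^*)(x-\mu)\}$ by (2) and convexity. Integrating proves (c).

For (d), we have $g(x)\le F(x)+|c-\sigma^*||x-\mu|$, so $\mathbb E g=O(d)$ by (c). The convex function $g$ vanishes at $\mu$ and attains its maximum $\hat g$ over $J$ at an end of $J$. On the adjoining strip of length $\eta w$ we have $g\ge\hat g$, and the density there is $\Omega(\eta^2/w)\exp(-(\lambda-\lambda^\circ)g)$. The lifetime has length $\eta/\hat g$. Therefore

$$\int\mathbb E g\,d\lambda\ge\Omega(\eta^2/w)\cdot\eta w\cdot(1-\exp(-\eta))=\Omega(\eta^4).\qquad ♦$$

From now on, arc vectors are restricted to the live arcs unless we say otherwise, and $w(\partial S)$ counts only live arcs. We write

$$\|a\|=\sum_{e\text{ live}}w_e|a_e|,\qquad \mathrm{dist}(a)=\min_\pi\|a-\nabla\pi\|.$$

Every live arc has $m^{-2}\le w_e\le4m$.

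## 4. RESTORING MASS BALANCE

In this section, we adjust the prices at fixed $\lambda$ so that $\bar x$ is nearly a circulation. One adjustment may change the prices of very many arcs. We first explain how to find the arcs that need inspection.

### Announcements

Let $t$ be an edge of a forest supplied by Fact 2, and let $\delta>0$. The operation *announce*$(t,\delta)$ draws a new uniform number $v\in[0,1)$. It then *reports* every arc $e$ of the underlying graph that crosses $t$ and satisfies $20\,w_e\delta\ln m>\beta v$. It suffices to round $v$ down to $O(\log m)$ bits.

To implement this, we keep a maximum spanning forest of the tree edges together with the arcs. Tree edges have the highest priority, and arcs are ordered by weight. If we delete $t$, the replacement edge is the heaviest arc crossing $t$. Deleting replacements in turn lists the crossing arcs by decreasing weight, after which we undo the deletions. By Fact 4, the expected time is polylogarithmic times $1+\delta\,\mathrm{cap}(t)/\beta$.

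**Lemma 2.** *With probability at least $1-m^{-17}$, the following holds for every arc $e$. Take any sequence of consecutive announcements on one dynamic forest, none of which reports $e$. Then the sum of $w_e\delta$ over those announcements whose edge $e$ crosses is at most $\beta$.*

**Proof.** Fix $e$ and the first announcement of the sequence. For each announcement let $q=20w_e\delta\ln m/\beta$, or $q=0$ if $e$ does not cross its edge. Given the past, the announcement misses $e$ with probability at most $\exp(-q)$. So $\exp(\sum q)$, multiplied by the indicator that $e$ has not been reported, is a supermartingale. It exceeds $m^{20}$ with probability at most $m^{-20}$. There are at most $m^3$ choices of an arc and a first announcement. ♦

We assume from now on that this event occurs.

### Cut Steps

Let $T$ be the forest of Fact 2 for the live arcs with weights $w$. For a tree edge $t$, let $S_t$ be the set of network nodes on one side of $t$ in its tree. Let $\bar b(S)$ be the net flow of $\bar x$ into $S$, with frozen arcs included.

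```
procedure rebalance;
begin
    while some edge t of T has |b̄(S_t)| > (κ/γ) cap(t) do
    begin {cut step}
        δ := β / cap(t);
        announce(t, δ);
        τ := τ - sign(b̄(S_t)) δ ∇1_{S_t};
        inspect the reported arcs;
    end;
end;
```
**Figure 3. The procedure rebalance.**

The values $\bar b(S_t)$ form a flow on $T$, which we keep in top trees. A change in some $\bar x_e$, or the removal of a tree edge, leaves imbalances at two nodes. Once $T$ has been updated, we route each such imbalance to the root of its tree. Maintaining this flow and finding a violating edge thus takes logarithmic time per change.

**Lemma 3.** *Suppose that all records are valid and that the frozen arcs agree with $x^*$. Then each cut step decreases $\sum_{e\text{ live}}\phi_e$ by at least $\kappa\beta/(2\gamma)$. If no edge of $T$ calls for a cut step, then every tension $\sigma$ satisfies*

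$$\Big|\sum_{e\text{ live}}(\xi_e-x_e^*)\sigma_e\Big|\le2\kappa\|\sigma\|. \tag{4}$$

**Proof.** Since $x^*$ is a circulation that agrees with $\bar x$ on the frozen arcs,

$$\bar b(S)=\sum_{e\text{ live}}(\bar x_e-x_e^*)(\nabla1_S)_e.$$

By (3) and Lemma 1(a), the derivative of $\sum\phi_e$ in the direction $\nabla1_{S_t}$ differs from $\bar b(S_t)$ by at most $\sqrt\eta\,\mathrm{cap}(t)$. As $\sqrt\eta=\kappa/(2\gamma)$, the first claim follows.

The same identity shows that $\bar b$ vanishes on the node set of each tree of $T$. Hence $\bar b(S)$ is a signed sum of the values $\bar b(S_t)$ over a minimum cut of $T$ separating $S$ from $N\setminus S$. If no edge calls for a cut step, this gives $|\bar b(S)|\le\kappa\,w(\partial S)$. Sum over the level sets of the potentials that define $\sigma$, and apply Lemma 1(a) to obtain (4). ♦

## 5. RAISING THE MULTIPLIER OVER A POLYNOMIAL RANGE

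If $\lambda$ grows while the prices stay fixed, the offsets move at the rate $-c$, and nearly every record is soon lost. If the prices move at the rate $\nabla\pi$, the offsets move at the rate $\nabla\pi-c$ instead. In this section, we keep that rate small by correcting $\pi$ on smaller and smaller sets of arcs.

**List.** A *list* $(L,a)$ of level $i$ consists of a set $L$ of live arcs and a vector $a$ that vanishes outside $L$. It is created with at most $M_i$ arcs. Every arc refreshed afterwards joins $L$, or leaves it if the arc is frozen.

**Root List.** A *root list* has level $0$, contains all live arcs, and has $a=c$.

**Derived List.** A list $(L',a')$ of level $i+1$ is *derived* from $(L,a)$ by fixed potentials $\pi$ if at all times $a'=a-\nabla\pi$ on $L'$. Its *remainder* is the vector $a-\nabla\pi-a'$. The remainder vanishes on $L'$. On every other live arc it still has its initial value, since that arc has not been refreshed.

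**Open List.** A list of level $i$ is *open* if at most $M_i$ refreshes have occurred since its creation, and the list from which it was derived, if any, is open. An open list has at most $2M_i$ arcs.

For each level $i\le h$ we keep a separate forest $T_i$ from Fact 2. Changes to its graph are queued until we need the forest.

**Lemma 4.** *Let $(L,a)$ be an open list of level $i$, let $Y\subseteq L$, and let $T_i$ represent the live arcs outside $L$. In expected time $M_i\,m^{o(1)}$ we can find potentials $\pi$ that jump across $O(M_i)$ edges of $T_i$, such that*

$$\rho:=\|\pi\|_{T_i}+\sum_{e\in L\setminus Y}w_e|a_e-(\nabla\pi)_e|$$

*satisfies*

$$\sum_{e\notin Y}w_e|a_e-(\nabla\pi)_e|\ \le\ \rho\ \le\ 2\gamma\min_{\pi'}\sum_{e\notin Y}w_e|a_e-(\nabla\pi')_e|. \tag{5}$$

**Proof.** By Property 1, it suffices to minimize $\rho$ within a factor of $2$. Restrict $T_i$ to the subforest spanned by the ends of the arcs in $L$. Replace each path through other nodes of degree two by its edge of least capacity. This preserves the minimum and leaves $O(M_i)$ edges. We must now minimize $\sum\omega_e|v_e-(\nabla\pi)_e|$ on an explicit graph, with polynomially bounded weights $\omega$ and real values $v$.

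Subtract a tension so that $v$ vanishes on a spanning forest. If $v=0$, we are done. Otherwise some cycle has value $\hat v=\max|v_e|$, so the minimum is at least $\hat v\min\omega_e$. We may therefore round $v$ to multiples of $\hat v/m^{O(1)}$, changing the objective by at most a tenth of its minimum. We may also round the weights within a factor of $1.1$. After scaling, the problem is the dual of a minimum cost circulation problem with integer data of magnitude $m^{O(1)}$, and Fact 1 applies. ♦

Figure 4 gives the procedure *advance*. An outermost call starts at some $\lambda=\lambda_1$ and will always have $\lambda_{\rm end}\le m^{14}\lambda_1$. Each iteration of its loop is called a *period*.

```
procedure wait(λ_end);
begin
    λ' := min{λ_end, earliest deadline of a live arc};
    if λ' = ∞ then stop the run;
    raise λ to λ', moving the offsets according to (6);
    refresh the arcs whose deadline is λ;  rebalance;
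end;

procedure advance(i, L, a, λ_end);
begin
    if M_i = 0 then begin wait(λ_end); return; end;
    Y := ∅;  limit := ε λ_1;
    while L is open and λ < λ_end do
    begin {period}
        update T_i to represent the live arcs outside L;
        compute π and ρ by Lemma 4;
        p := min{limit, β(M_{i+1} + 1)/(2ρ), λ_end - λ};
        for each edge t of T_i across which π jumps do announce(t, p |jump|);
        L' := Y ∪ {e in L or just reported : p w_e |a_e - (∇π)_e| > β};
        derive (L', a') from (L, a) by π;
        advance(i+1, L', a', λ + p);
        inspect the arcs of L and the arcs reported above;  rebalance;
        if at most M_{i+1}/2 refreshes occurred in this period then
            begin Y := the live arcs refreshed in it;  limit := 2p; end
        else begin Y := ∅;  limit := ε λ_1; end;
    end;
end;
```
**Figure 4. The procedures wait and advance.**

By (5) and the choice of $p$, fewer than $(M_{i+1}+1)/2$ arcs outside $Y$ pass the test for $L'$. Also $|Y|\le M_{i+1}/2$. So $L'$ is created with at most $M_{i+1}$ arcs, as required. The remainder of this derivation has norm at most $\rho$ throughout the period.

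The multiplier changes only in *wait*. While it grows, the offsets obey

$$\frac{dy}{d\lambda}=-r, \tag{6}$$

where $r$ is the sum of the remainders of all periods in progress. If there are none, $r=0$.

This motion is not carried out arc by arc. The innermost list is empty, so $r=a-\sum\nabla\pi$. Here $a$ belongs to the outermost call of *advance*, and the sum runs over the periods in progress. For each forest, top trees store the current $\pi$ and the accumulated change of every node potential. The term $a$ concerns only listed arcs, which are inspected at the end of each outermost period. Thus $y_e$ can be recovered from its value at the last inspection with $O(h+1)$ queries.

**Lemma 5.** *All records are valid at all times.*

**Proof.** The procedure *wait* enforces the deadlines. After an inspection or refresh of $e$, we have $w_e|y_e-y^\circ_e|\le\eta/2$. We bound $w_e$ times the movement of $y_e$ up to the next inspection or refresh.

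The cut steps that do not report $e$ contribute at most $\beta$ in total, by Lemma 2. A cut step that reports $e$ contributes at most $\beta$, since $w_e\le\mathrm{cap}(t)$, and it is followed by an inspection.

Now fix a level $i$. The remainder of a period moves $y_e$ only while $e$ has the record it had when the period began. The periods in which $e$ is neither listed nor reported contribute at most $\beta$ in total, again by Lemma 2. A period in which $e$ is listed or reported contributes nothing if $e\in L'$, and at most $\beta$ otherwise. Such a period ends with an inspection of $e$.

There are $h+1$ levels, so the total is at most $2\beta(h+2)=\eta/2$. ♦

## 6. SKIPPING BETWEEN COST SCALES

The procedure *advance* covers only a polynomial range of $\lambda$, and it is fast only when its list is short. In this section, we find short lists and pass over the ranges in which nothing happens. The tool is the following lemma. It shortens a list, and it also supplies many cycles that justify the threshold it uses.

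**Lemma 6.** *Let $a$ be a real vector on a multigraph with $M\le2m$ arcs, loops allowed, and let $k\ge0$ be an integer. In time $M\,m^{o(1)}$ we can find potentials $\pi$ and a number $\theta\ge0$ such that, with probability at least $1-m^{-19}$:*

(a) *At most $k$ arcs have $|a_e-(\nabla\pi)_e|>\theta$.*

(b) *If $\theta>0$, there is a family of at least $(k+1)/(16\gamma)$ cycles $Z$, with repetitions allowed, such that $|a(Z)|\ge\theta$ for each of them and every arc lies on $O(\log m)$ of them.*

**Proof.** If $M\le k$, take $\pi=0$ and $\theta=0$. Otherwise put $k'=k+1$ and give every arc the length $\ell_e=1$. The lengths will grow, but their sum will stay at most $2M$.

Represent $e$ by $\ell_e$ parallel edges of length $\ell_e$, and apply Fact 3 in each component. The tree distances between the ends of the arcs then sum to at most $\gamma\sum\ell_e$. So the fundamental cycles have total length at most $4\gamma M$. Call an arc *short* if its fundamental cycle has length at most $8\gamma M/k'$. Fewer than $k'/2$ arcs fail to be short. The *value* of an arc is $|a(Z)|$, where $Z$ is its fundamental cycle. Tree arcs are short and have value $0$.

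We perform $\max\{1,\lfloor k'/(8\gamma)\rfloor\}$ rounds. In round $j$, sample $\lceil40(M/k')\ln m\rceil$ arcs uniformly. Let $\theta_j$ be the largest value of a short sampled arc, or $0$ if there is none. If $\theta_j=0$, stop. Otherwise add the corresponding cycle to the family and, unless this is the last round, double the lengths on it. The total increase of the lengths is at most $M$, as promised. Consequently, each arc lies on at most $1+\log_2(2M)$ cycles of the family.

In each round, with probability at least $1-m^{-20}$, fewer than $k'/2$ short arcs have value above $\theta_j$. Then at most $k$ arcs in all have value above $\theta_j$. Let $\theta=\min_j\theta_j$, and choose $\pi$ so that $a-\nabla\pi$ vanishes on the forest of a round attaining the minimum. Both claims follow.

The procedure makes $O(M)$ edge updates and $O(M\log m)$ path queries. The required forest is recovered from a log of the changes. ♦

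Figure 5 completes the algorithm for the bounded problem. We read $\varepsilon/0$ as $\infty$.

```
procedure skip(i, L, a, λ_end);
begin
    if M_i = 0 then begin wait(λ_end); return; end;
    while L is open and λ < λ_end do
    begin
        form the multigraph of L in which the live arcs outside L are contracted;
        compute π and θ on it by Lemma 6, with k = M_{i+1};
        L' := {e in L : |a_e - (∇π)_e| > θ};
        derive (L', a') from (L, a) by π;
        if λ < ε/θ then skip(i+1, L', a', min{λ_end, ε/θ});
        if λ ≥ ε/θ then advance(i, L, a, min{λ_end, m^14 λ});
    end;
end;

algorithm solve-bounded-problem;
begin
    τ := 0;  λ := 1/(1 + 4m · largest absolute slope of any f_e);
    refresh all live arcs;  rebalance;
    repeat create a root list (L, c) and call skip(0, L, c, ∞)
        until wait stops the run;
    return an integer circulation x with x_e = x̄_e on the frozen arcs,
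        and with x_e in X_e and g_e(x_e) = 0 on the live arcs;
end;
```
**Figure 5. The algorithm for the bounded problem.**

The contracted multigraph is found by temporarily deleting $L$ from a connectivity structure for the live arcs. We assume from now on that every application of Lemma 6 succeeds.

The remainders of the derivations made in *skip* do not appear in (6); they are neglected. Let $\zeta$ be the sum of these remainders over the recursive calls of *skip* in progress. Each has entries of magnitude at most its $\theta$, and it is in force only while $\lambda\le\varepsilon/\theta$. Hence every arc satisfies

$$\lambda|\zeta_e|\le1\qquad\text{and}\qquad\int|\zeta_e|\,d\lambda\le m^2\varepsilon=m^{-8}. \tag{7}$$

By the definition of derived lists, the vector $a$ of the innermost call of *skip* differs from $c-\zeta$ by a tension. While $\lambda$ grows, the same is true of $r$. Since $d\tau/d\lambda=c-r$, we conclude that

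$$\frac{d\tau}{d\lambda}-\zeta\ \text{ is a tension}. \tag{8}$$

**Lemma 7.** *Let $(L,a)$ be the list of the innermost call of skip. Then $\lambda\,\mathrm{dist}(a)\le m^3$, and $\lambda|a(Z)|<m^4$ for every cycle $Z$ of live arcs.*

**Proof.** Initially $\tau=0$, and cut steps add tensions to it. By (7) and (8), $\tau$ is always within $1$ of a tension in every entry. Since $\lambda c=\tau-y$, the vector $\lambda a$ is within $|y_e|+2$ of a tension in each entry $e$. By Lemmas 1(a) and 5, this is at most $3/w_e+2$. Both bounds now follow from $m^{-2}\le w_e\le4m$. ♦

## 7. ANALYSIS OF A PHASE

We now prove that the algorithm of Figure 5 is correct and takes almost-linear time. At any moment of the run, define

$$Q=\int\sum_{e\text{ live}}d_e\,d\lambda,\qquad W=\sum_{\text{periods begun}}p\rho,\qquad \Phi=\sum_{e\text{ live}}(\phi_e+3\ln m),$$

where the integral extends over the run so far. Then $\int\|r\|\,d\lambda\le W$. By Lemma 1(b), the term of arc $e$ in $\Phi$ is at least $H_e(x_e^*)\ge0$. Initially $H_e\le1$ on $X_e$, so $\Phi=O(m\log m)$.

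The next lemma says that the movement $W$ of the offsets is controlled by $Q$. By (3), $Q$ is the amount by which the growth of $\lambda$ would lower $\Phi$ if the prices moved at the rate $\sigma^*$.

**Lemma 8.** *At all times $W=O(\Gamma(Q+1))$. Moreover, every period has $\rho\le m^4/\lambda_1$.*

**Proof.** Throughout a period,

$$\mathrm{dist}(a')\le\mathrm{dist}(a)+\rho. \tag{9}$$

At its start, $\rho\le2\gamma\,\mathrm{dist}(a)$ by (5). Lemma 7 and induction on the depth of the recursion give $\rho\le(3\gamma)^{h+1}m^3/\lambda_1\le m^4/\lambda_1$.

Consider first the periods that begin a call or follow a reset of *limit*. They have $p\le\varepsilon\lambda_1$, so together they contribute at most $m^2\varepsilon m^4<1$ to $W$.

Every other period follows a period with at most $M_{i+1}/2$ refreshes. That earlier period ran for its full length, which is at least $p/2$. The live arcs outside $Y$ had their present values of $w_e$ and $a_e$ throughout it. So (5) shows that $\rho\le2\gamma\,\mathrm{dist}(a)$ held at *every* moment of the earlier period. Therefore

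$$p\rho\le4\gamma\int_{\text{earlier period}}\mathrm{dist}(a)\,d\lambda.$$

Let $W_j$ be the part of $W$ due to calls of *advance* at recursion depth $j$, where outermost calls have depth $0$. Let $E_j$ be the integral of $\mathrm{dist}(a)$ over these calls. We have shown that $W_j\le4\gamma E_j+1$, and (9) gives $E_{j+1}\le E_j+W_j$. It follows that $W\le\Gamma(E_0+1)$.

In an outermost call, $\mathrm{dist}(a)\le\|c-\sigma^*\|+\|\zeta\|$. By Lemma 1(c) and (7), $E_0=O(Q+1)$. ♦

**Lemma 9.** *Every frozen arc has $\bar x_e=x_e^*$. If $z$ cut steps have been made, then*

$$\Phi+\frac Q2+\frac{\kappa\beta}{2\gamma}\,z=O(m\log m). \tag{10}$$

**Proof.** We argue by induction over the run. Suppose that the arcs frozen so far agree with $x^*$.

Every batch of refreshes is followed by *rebalance* before $\lambda$ grows again, so (4) holds whenever $\lambda$ grows. By (8), the vector

$$\sigma=\frac{d\tau}{d\lambda}-\zeta-\sigma^*=(c-\sigma^*)-r-\zeta$$

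is a tension. From (3) and (4) we obtain

$$\frac{d\Phi}{d\lambda}=\sum_e(\xi_e-x_e^*)(\sigma_e+\zeta_e)-\sum_ed_e\le2\kappa\big(\|c-\sigma^*\|+\|r\|+\|\zeta\|\big)+4m\sum_e|\zeta_e|-\sum_ed_e.$$

Integrate, using Lemma 1(c), Lemma 8 and (7). Since $\kappa\Gamma=1/\gamma$, the growth of $\lambda$ changes $\Phi$ in total by at most

$$O\big(\kappa\Gamma(Q+1)\big)+1-Q\le2-Q/2.$$

Each cut step lowers $\Phi$ by at least $\kappa\beta/(2\gamma)$, by Lemma 3. A refresh either leaves $\Phi$ unchanged or removes a nonnegative term. This proves (10).

Now suppose that $e$ is the next arc to be frozen. By (10), $H_e(x_e^*)\le\Phi<m^2$. By convexity, the interval $I_e(m^2)$ is at most $m^2$ times as long as $I_e(1)$, so its length is less than $1$. It contains both the integer $x_e^*$ and the integer at which $e$ is frozen. These integers are therefore equal. ♦

**Lemma 10.** *The quantity $W$, the number of cut steps, and the number of refreshes are all at most $m^{1+o(1)}$.*

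**Proof.** Since $\Phi\ge0$, equation (10) bounds $Q$ and $z$, and then Lemma 8 bounds $W$. By Lemma 1(d), deadlines cause $O(Q/\eta^4)$ refreshes. The total movement of the offsets, weighted by $w$, is at most $W+\beta z$. A refresh caused by an inspection uses up more than $\eta/2$ of this movement. ♦

We next bound the work of the two recursive procedures. Apart from recursive calls, refreshes, cut steps and reported arcs, an iteration of either procedure at level $i$ takes expected amortized time $M_i\,m^{o(1)}$. We call $M_i$ the *size* of the iteration.

**Lemma 11.** *The iterations of skip have total size at most $m^{1+o(1)}$.*

**Proof.** Consider one call at level $i$, and ignore its last iteration. The list $L$ is open throughout the other iterations, so they contain at most $M_i$ refreshes. At most $K$ of them contain more than $M_{i+1}$ refreshes.

In any remaining iteration, $L'$ stays open. Hence $\theta>0$, the multiplier reaches $\varepsilon/\theta$, and *advance* then multiplies it by $m^{14}$. The iteration ends with $\lambda\theta\ge m^4$.

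Take a cycle $Z$ from the family in Lemma 6(b). When the iteration began, consecutive arcs of $Z$ met in a common component of the live arcs outside $L$. We claim that one of the following happens during the iteration:

1. An arc of $Z$ is refreshed.
2. One of these components splits, and separates the two arc ends of $Z$ that it contained.

Otherwise we could join the arcs of $Z$ by paths of live arcs outside $L$, on which $a$ vanishes. The result would be a cycle of live arcs with $\lambda|a(Z)|\ge m^4$, contrary to Lemma 7.

The set of live arcs outside $L$ only shrinks during the call, so its components only split. Call the ends of the arcs ever listed in these iterations *terminals*. There are at most $4M_i$ of them. When a component splits, charge each terminal in the part with fewer terminals. There are $O(M_i\log m)$ charges in all.

Within one iteration, a refresh or a charge accounts for $O(\log m)$ cycles of the family. So each remaining iteration needs $\Omega((M_{i+1}+1)/(\gamma\log m))$ refreshes or charges. It follows that the call has $O(K\gamma\log^2m)$ iterations.

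One root list thus gives rise to at most $[O(K\gamma\log^2m)]^{i+1}$ iterations at level $i$. Since $M_iK^i\le m$, their total size is at most $m^{1+o(1)}$. Every root list but the last sees more than $m$ refreshes, so there are $m^{o(1)}$ root lists by Lemma 10. ♦

**Lemma 12.** *The periods of advance have total size at most $m^{1+o(1)}$.*

**Proof.** Call a period at level $i$ *special* if it contains more than $M_{i+1}/2$ refreshes, or if $p\rho=\beta(M_{i+1}+1)/2$. By Lemma 10, there are at most $m^{1+o(1)}/(M_{i+1}+1)$ special periods at this level. Their total size is at most $m^{1+o(1)}$.

If a period is neither special nor the last of its call, then $p=\textit{limit}$, and *limit* is doubled. The bound on $\rho$ in Lemma 8 shows that *limit* is at least $\varepsilon\lambda_1$ at the start of every period. Also $p\le m^{14}\lambda_1$. Hence at most $O(\log m)$ such periods occur in a row.

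Each call at level $i$ is made by a period at level $i-1$ or by an iteration of *skip* at level $i$. Let $P_i$ be the total size of the periods at level $i$, with $P_{-1}=0$. Using Lemma 11, we get

$$P_i\le O(\log m)\,\big(P_{i-1}+m^{1+o(1)}\big).$$

The lemma follows because $[O(\log m)]^{h+1}=m^{o(1)}$. ♦

**Lemma 13.** *When wait stops the run, the circulation required in Figure 5 exists, and every such circulation is optimal.*

**Proof.** At this moment $\lambda_{\rm end}=\infty$. So no call of *advance* is in progress, and every enclosing iteration of *skip* has $\theta=0$. Thus $r=\zeta=0$, and $c$ is a tension on the live arcs.

Imagine that $\lambda$ continues to grow with the offsets fixed. All deadlines are infinite, so the records stay valid and (10) continues to hold. For each live arc,

$$\lambda g_e(x_e^*)-y_e(x_e^*-\mu_e)\le H_e(x_e^*)\le\Phi=O(m\log m).$$

Letting $\lambda\to\infty$ gives $g_e(x_e^*)=0$. Together with Lemma 9, this shows that $x^*$ meets the requirements.

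If $x$ also meets them, then $x-x^*$ is a circulation on the live arcs. The difference in cost is $\sum_ec_e(x_e-x_e^*)$, which is $0$ because $c$ is a tension. ♦

Each set $\{x\in X_e:g_e(x)=0\}$ is an interval with integer ends, which binary search finds. So the last step of Figure 5 is one application of Fact 1.

It remains to account for the reports and for the chance of failure. The announcements have $\sum\delta\,\mathrm{cap}(t)\le W+\beta z$. Hence the expected number of reports made before any failure of Lemma 2 or Lemma 6 is at most $m^{1+o(1)}$. Such a failure has probability at most $2m^{-17}$.

By Lemmas 10 to 13 and Markov's inequality, a run returns an optimal circulation within a suitable time bound $m^{1+o(1)}<m^2$ with probability at least $1/2$. We restart any run that exceeds this bound, or that fails to return a feasible circulation costing no more than the zero circulation. This proves the following theorem.

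**Theorem 1.** *Under Assumption 2, there is a randomized algorithm for the bounded problem that takes expected time $m^{1+o(1)}$. It always returns a feasible integer circulation that costs no more than the zero circulation. This circulation is optimal with probability at least $1-m^{-16}$.*

## 8. THE CAPACITY SCALING ALGORITHM

In this section, we solve problem (1) by a sequence of bounded problems.

**$\Delta$-Optimal Flow.** A feasible flow $x$ is *$\Delta$-optimal* if no feasible augmentation of $\Delta$ units around a cycle lowers its cost.

An integer flow that is $1$-optimal is optimal. We need a standard proximity statement (see Hochbaum and Shanthikumar [1990]), and include its short proof.

**Lemma 14.** *Let $x$ be $\Delta$-optimal. Among the feasible flows in $x+(\Delta/2)\mathbb Z^A$, some cheapest one is within $m\Delta$ of $x$ on every arc. If the costs are continuous, the same holds among all real-valued feasible flows.*

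**Proof.** In either set, choose a cheapest flow $x'$ that minimizes $\sum_e|x'_e-x_e|$. Decompose $x'-x$ into at most $m$ cycle flows that agree with it in sign. Suppose that one of them carries at least $\Delta$, and let $\chi$ be the signed incidence vector of its cycle. Both $x+\Delta\chi$ and $x'-\Delta\chi$ are feasible and belong to the set. By convexity, their total cost is at most that of $x$ and $x'$.

Since $x$ is $\Delta$-optimal, $x+\Delta\chi$ costs at least as much as $x$. So $x'-\Delta\chi$ is a cheapest flow closer to $x$, a contradiction. Hence every cycle carries less than $\Delta$. ♦

```
algorithm convex-capacity-scaling;
begin
    find a feasible integer flow x;
    Δ := the least power of 2 that exceeds U;
    while Δ > 1 do
    begin {scaling phase}
        Δ := Δ/2;
        for each arc e, let f_e interpolate C_e(x_e + Δk) linearly over
            the integers k with |k| ≤ 2m and 0 ≤ x_e + Δk ≤ u_e;
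        solve this bounded problem, obtaining a circulation v;
        x := x + Δv;
    end;
end;
```
**Figure 6. The capacity scaling algorithm.**

The initial flow is found by scaling the capacities in a maximum flow problem, with $O(\log(mU))$ applications of Fact 1. It is $\Delta$-optimal because no arc can carry $\Delta$ units. By Lemma 14, a phase that solves its bounded problem produces a cheapest flow in $x+\Delta\mathbb Z^A$ for the new value of $\Delta$. This flow is again $\Delta$-optimal. So the flow is optimal after $O(\log U)$ phases.

The number of phases may be large compared with $m$, so we must keep errors from accumulating. After every $m$ phases we test $\Delta$-optimality with the Bellman–Ford algorithm, and repeat those phases if the test fails. The tests add $O(n)$ time per phase. Fewer than $m$ phases remain untested at the end, and Theorem 1 bounds the probability of an error in each. We have obtained the main result.

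**Theorem 2.** *Consider a feasible convex cost flow problem with $m$ arcs, integer supplies, integer capacities at most $U$, and arbitrary real-valued convex arc costs given by an evaluation oracle. The capacity scaling algorithm uses an expected number $m^{1+o(1)}\log U$ of arithmetic operations, comparisons and evaluations. After each phase it holds a feasible integer flow, and the costs of these flows do not increase. The final flow is optimal with probability at least $1-m^{-10}$.*

For continuous costs, we may continue the phases below $\Delta=1$ until $m\Delta\le\alpha$. The second part of Lemma 14 then gives the following result.

**Theorem 3.** *Suppose in addition that each $C_e$ is continuous on $[0,u_e]$, and let $0<\alpha\le1$. In an expected number $m^{1+o(1)}\log(U/\alpha)$ of operations, one can find a feasible flow that, with probability at least $1-m^{-10}$, differs from some optimal real-valued flow by at most $\alpha$ on every arc.*

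## REFERENCES

Ahuja, R. K., T. L. Magnanti, and J. B. Orlin. 1993. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall.

Alstrup, S., J. Holm, K. de Lichtenberg, and M. Thorup. 2005. Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms* 1, 243–264.

van den Brand, J., L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. 2023. A deterministic almost-linear time algorithm for minimum-cost flow. *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*.

van den Brand, J., L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. 2024. Almost-linear time algorithms for decremental graphs: Min-cost flow from duality. *Proceedings of the 65th IEEE Symposium on Foundations of Computer Science*.

Bubeck, S., and R. Eldan. 2015. The entropic barrier: A simple and optimal universal self-concordant barrier. *Proceedings of the 28th Conference on Learning Theory*.

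Chen, L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. 2022. Maximum flow and minimum-cost flow in almost-linear time. *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*. arXiv:2203.00671.

Hochbaum, D. S., and J. G. Shanthikumar. 1990. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37, 843–862.

Holm, J., K. de Lichtenberg, and M. Thorup. 2001. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *Journal of the ACM* 48, 723–760.

Karzanov, A. V., and S. T. McCormick. 1997. Polynomial methods for separable convex optimization in unimodular linear spaces with applications. *SIAM Journal on Computing* 26, 1245–1275.

Minoux, M. 1986. Solving integer minimum cost flows with separable convex cost objective polynomially. *Mathematical Programming Study* 26, 237–239.

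Pinto, Y., and R. Shamir. 1994. Efficient algorithms for minimum-cost flow problems with piecewise-linear convex costs. *Algorithmica* 11, 256–277.

Räcke, H. 2008. Optimal hierarchical decompositions for congestion minimization in networks. *Proceedings of the 40th ACM Symposium on Theory of Computing*, 255–264.

Sokkalingam, P. T., R. K. Ahuja, and J. B. Orlin. 1996. New polynomial-time cycle-canceling algorithms for minimum cost flows. Working Paper 3914-96, Sloan School of Management, MIT.

Tardos, É. 1985. A strongly polynomial minimum cost circulation algorithm. *Combinatorica* 5, 247–255.

Vavasis, S. A., and Y. Ye. 1996. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming* 74, 79–120.

Végh, L. A. 2016. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM Journal on Computing* 45, 1729–1761.

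Wice, A. 2026. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496.
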